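# How Much Accuracy Can a Kelly Market Lose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper compares the decision read off the price of an information market with the best decision that the traders' pooled signals would allow. We consider a binary event with a uniform prior, and price-taking Kelly traders with equal endowments and conditionally independent signals. We prove that the market is never more than $e^{-2}\approx 0.135$ less accurate than the Bayes-optimal rule, for any number of traders and any signal distributions. The constant is best possible, already for identical traders with binary signals. It is therefore the exact limit on what taxation, or any other mechanism, can add to the accuracy of such a market.

## 1 Introduction

In an information market, traders buy securities that pay out if an event occurs, and the price serves as a forecast of that event. When traders have equal wealth and maximize its expected logarithm, as proposed by Kelly [7], the equilibrium price is their mean belief [4]. Airiau, Dupuis and Grossi [1] studied the decisions that such prices support in the Condorcet jury model, where trader $i$ receives a binary signal that is correct with probability $q_i$ in either state. They showed that the Kelly market decides like a majority vote with weights $2q_i-1$. The optimal weights are the log-odds of the $q_i$ [11], and they introduced a tax that produces these weights in the limit. They did not quantify the benefit of the tax, and they listed the equality of the two error rates among the assumptions to be removed.

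This paper asks: *if traders may hold any kind of independent evidence, by how much can the decision of the untaxed Kelly market be improved?*

The closest earlier work is by Berend and Kontorovich [3, Section 6]. From numerical experiments, they conjectured that linear weights lose at most $1/16$ against optimal weights when signals are binary with equal error rates. Other work bounds the error of a single rule, such as weighted majority [10] or the optimal rule with unequal error rates [9]. In pattern recognition our two rules are called the sum rule and the product rule, and the former is derived as an approximation of the latter for beliefs close to the prior [8]. Worst-case comparisons with a Bayesian who sees all signals are the subject of robust forecast aggregation [2], there under quadratic loss and an unknown prior. None of these works determines the loss of the sum rule for general signals.

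**Contribution.** For a uniform prior, equal endowments and conditionally independent signals, we show that the worst-case loss of the Kelly market is exactly $e^{-2}$ (Theorem 1). This is more than twice the value conjectured for equal error rates, a special case whose constant we do not study here. The bound is approached by large markets in which conclusive evidence is rare and can only point one way. We also show that the tax of [1] can realize the whole gain (Theorem 2), although every fixed tax level lowers accuracy on some signals (Proposition 2).

The main work is the upper bound. It starts from an exponential change of measure, as in Chernoff's method [5], and writes the loss as a sum over sets of traders. Each term is split equally among the members of its set, as in the Shapley value [12]. We then bound each trader's part by her share of the information in the market. One exceptional configuration needs a separate argument.

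**Paper outline.** Section 2 sets up the model. Section 3 develops the decomposition of the loss, and Section 4 proves the main theorem. Section 5 turns to taxed markets. Section 6 gives numerical examples and Section 7 concludes. Elementary estimates about a single trader are proved in Appendix A.

## 2 Preliminaries

### 2.1 Truth-tracking with arbitrary signals

The state is $A$ or $B$, each with probability $1/2$. Each trader in $N=\{1,\dots,n\}$ observes a private signal, and the signals are independent given the state. Their distributions are arbitrary and may differ between traders. We call the list of these distributions a *signal profile*.

Trader $i$ forms the posterior belief $b_i$ that the state is $A$. Her *opinion* is $x_i=2b_i-1\in[-1,1]$. Let $\mu_i$ be the unconditional law of $x_i$. By Bayes' rule, $\mu_i$ has mean zero, and the laws of $x_i$ in states $A$ and $B$ are $(1+x)\mu_i$ and $(1-x)\mu_i$. Every mean-zero law on $[-1,1]$ arises in this way.

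With respect to $\mu=\bigotimes_i\mu_i$, the two states have likelihoods
$$P=\prod_{i\in N}(1+x_i),\qquad Q=\prod_{i\in N}(1-x_i).$$
The *accuracy* of a decision rule is the probability that it selects the true state. A rule that selects $A$ with probability $\psi$ has accuracy $\frac12\mathbb E_\mu[P\psi+Q(1-\psi)]$. No rule based on the signals beats the *optimal rule*, which selects the state with the larger likelihood.

### 2.2 Kelly markets

We use the market of [1]. Each trader has one unit of wealth. Securities paying one unit in state $A$, respectively $B$, cost $p$, respectively $1-p$. Traders take the price as given, do not learn from it, and maximize expected log wealth. The market clears when equally many securities of the two types are bought.

The clearing price is $p=\frac1n\sum_i b_i$ ([4]; [1, Lemma 5]). We use this formula also when all beliefs are $0$ or all are $1$. The market selects the state with the more expensive security. Writing $S_R=\sum_{i\in R}x_i$ and $S=S_N$, it selects $A$ if $S>0$ and $B$ if $S<0$.

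**Definition 1 (Gap).** The *gap* of a signal profile is
$$\Delta=\tfrac12\,\mathbb E_\mu\big[(P-Q)^+\,\mathbb 1(S\le0)+(Q-P)^+\,\mathbb 1(S\ge0)\big].\tag{1}$$

This is the accuracy of the optimal rule minus that of the market when ties are broken in the least favorable way. An upper bound on $\Delta$ thus holds for every tie-breaking rule.

**Lemma 1.** *An upper bound on $\Delta$ that holds whenever each $\mu_i$ is supported on one positive and one negative point holds for all signal profiles.*

*Proof.* Every mean-zero law on the line is a mixture of mean-zero laws supported on at most two points [6, Chapter 14]. Expression (1) is the integral of a fixed bounded function against $\bigotimes_i\mu_i$, so it is an average of gaps of profiles made of such laws. Traders with $x_i\equiv0$ affect none of $P,Q,S$ and can be removed. ∎

Until the end of Section 4.2, all $\mu_i$ are two-point laws of this kind.

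## 3 Witnesses

### 3.1 The market loses accuracy only when it overrules a witness

The market would be optimal if an opinion $x$ had likelihood ratio $e^{2x}$. We separate the part of each signal that behaves in this way from the rest. For $t\in[0,1]$ put
$$m(t)=(1-t)e^t,\qquad g(t)=(1+t)e^{-t}-m(t)=\tfrac23t^3+\tfrac1{15}t^5+\cdots.$$
The series of $g(t)=2(t\cosh t-\sinh t)$ has nonnegative coefficients, and $g(1)=2/e$. Define the measures
$$\zeta_i=m(|x|)\,\mu_i,\qquad \varphi_i^A=g(|x|)\,\mathbb 1(x>0)\,\mu_i,\qquad \varphi_i^B=g(|x|)\,\mathbb 1(x<0)\,\mu_i .$$
The law of $x_i$ is then $e^{x}(\zeta_i+\varphi^A_i)$ in state $A$ and $e^{-x}(\zeta_i+\varphi_i^B)$ in state $B$.

Each $\varphi$-part occurs in only one state, so it acts as conclusive evidence. We call a trader whose opinion is drawn from it a *witness*. A set used as a subscript denotes a product measure, as in $\zeta_R=\bigotimes_{i\in R}\zeta_i$. Let $F(y)=e^y\,\mathbb 1(y\le0)$, and for a set $O$ of witnesses let
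$$T(O)=\int F(S)\,d(\varphi^A_O\otimes\zeta_{N\setminus O})+\int F(-S)\,d(\varphi^B_O\otimes\zeta_{N\setminus O}).$$

**Lemma 2.** $\displaystyle 2\Delta\le\sum_{\emptyset\ne O\subseteq N}T(O)$.

*Proof.* We have $P\mu=e^S\sum_{O\subseteq N}\varphi^A_O\otimes\zeta_{N\setminus O}$. On $\{S\le0\}$ we also have $Q\mu\ge e^{-S}\zeta_N\ge e^S\zeta_N$, which is the term $O=\emptyset$ of that sum. So the remaining terms bound $(P-Q)^+\mu$ on $\{S\le 0\}$. The second half of (1) is symmetric. ∎

**Parameters of a trader.** We drop the index $i$ when one trader is under discussion. Let $a\ge d>0$ be the absolute values of her two opinions, called the *strong* and the *weak* one. If $a=d$, either may be called strong. The strong opinion has $\mu_i$-probability $\theta=d/(a+d)\le1/2$. Put
$$f=\theta g(a),\qquad f'=(1-\theta)g(d),\qquad z=\theta m(a)+(1-\theta)m(d).$$
These are the masses of her two witness measures and of $\zeta$.

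Her *background measure* $\omega$ is $\zeta$ plus mass $f'$ at the weak opinion. Her *information* is $\ell=-\ln(z+f')$, so $\omega$ has total mass $e^{-\ell}$. Finally, put
$$h=a+d,\qquad r=\theta\,(1-m(a)),\qquad c(h)=\tfrac43he^{-h/2}.$$

**Lemma 3.** *For every trader, $\ell>0$ and:*

1. $f'\le(d/a)^2f$, *and* $\int e^{x}d\omega\le1$, $\int e^{-x}d\omega\le1$;
2. $r\le\theta a\le\frac12$ *and* $\ell\ge r/(1-r)$;
3. $f=\frac2e\gamma r$ *for some* $\gamma\le a^{3-e}\big(1-(1-\frac e3)(1-a^2)\big)\le1$; *hence* $f\le\frac1e$ *and* $f\le\frac2e\cdot\frac{\ell}{1+\ell}$;
4. $f-f'\le(1-\theta)m(d)\cdot\ell\,c(h)$;
5. $c(h)\le1$, $\;c(h)\le\frac43(1-e^{-h})$ *and* $e^{-h}+c(h)\le\frac65$.

The proof is in Appendix A.

### 3.2 Additional witnesses can be absorbed

Every further witness pushes the price toward the truth. The next lemma uses this to replace a sum over all sets of witnesses by one tail of the background measure.

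Let $R\subseteq N$ and $s\in\mathbb R$, and let $1=w_0\ge w_1\ge\dots\ge0$ be weights. Define
$$W^A_R(s)=\sum_{O\subseteq R}w_{|O|}\int F(s+S_R)\,d(\varphi^A_O\otimes\zeta_{R\setminus O}).$$
Define $W^B_R(s)$ in the same way, with $F(-s-S_R)$ and $\varphi^B$.

**Lemma 4.** *Let $L=\sum_{i\in R}\ell_i$. For all $s$,*
$$W^A_R(s)\le K\,\omega_R(s+S_R\le0),\qquad W^B_R(s)\le K\,\omega_R(s+S_R\ge0)$$
*in each of the following cases:*

* *(a) $w_j=\frac1{j+1}$, with $K=1$ if $L\le1$ and $K=e^{L-1}/L$ if $L\ge1$;*
* *(b) $w_j=1$ and $L\le1$, with $K=\max\{1,\frac{2+4L}5\}$.*

*Proof.* By symmetry we treat $W^A_R$. The case $R=\emptyset$ is immediate.

*Step 1: moving witness mass into the background.* The weights are nonincreasing, so counting part of $\varphi_i^A$ as non-witness mass can only increase $W_R^A$. We do this as follows, and call the enlarged non-witness measure $\tilde\omega_i$.

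* If the strong opinion of $i$ is negative, we move all of $\varphi_i^A$. Then $\tilde\omega_i=\omega_i$.
* If it is positive, we move mass $f_i'$ out of $f_i$. Then $\tilde\omega_i$ is obtained from $\omega_i$ by shifting mass $f_i'$ from $-d_i$ up to $a_i$. Witness mass $f_i-f_i'$ remains at $a_i=-d_i+h_i$. By Lemma 3(4), it is at most $\ell_i\,c(h_i)\,\tilde\omega_i(\{-d_i\})$.

Thus each remaining witness can be represented by a non-witness at $-d_i$ whose opinion is raised by $h_i$, at the cost of a factor $\ell_ic(h_i)$. Allowing every trader to be raised only adds nonnegative terms. Hence $W^A_R(s)\le\int D(s+S_R)\,d\tilde\omega_R$, where
$$D(y)=\sum_{O\subseteq R}w_{|O|}\Big(\prod_{i\in O}\ell_i\,c(h_i)\Big)F\Big(y+\sum_{i\in O}h_i\Big).$$
We have $D(y)=0$ for $y>0$. Since mass was only shifted upward, $\tilde\omega_R(s+S_R\le0)\le\omega_R(s+S_R\le0)$. It remains to show that $D(y)\le K$ for $y\le0$.

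*Step 2: a recursion.* Let $H_1,H_2,\dots$ be independent, each obtained by drawing $i\in R$ with probability $\ell_i/L$ and returning $h_i$. Replacing subsets by ordered tuples with repetitions gives
$$D(y)\le\mathbb E\sum_{j\ge0}w_j\frac{L^j}{j!}\,c(H_1)\cdots c(H_j)\,F(y+H_1+\dots+H_j).$$
Fix the $H_j$, and let $J$ be the last index with $y+H_1+\dots+H_J\le0$. Terms with $j>J$ vanish. For $j\le J$, the value of $F$ is at most $e^{-H_{j+1}-\dots-H_J}$. As $c\le1$, the sum is at most $V_J$, where
$$V_0=1,\qquad V_j=e^{-H_j}V_{j-1}+w_j\frac{L^j}{j!}\,c(H_j).$$
From $c(h)\le\frac43(1-e^{-h})$ we obtain
$$V_j\le\max\Big\{V_{j-1},\ \tfrac43w_j\frac{L^j}{j!}\Big\}.\tag{2}$$

*Step 3: the two cases.* In case (a) with $L\le1$, the second entry in (2) is at most $2/3$. For $L\ge1$ we have $K\ge1$. The maximum over $L$ of $e^{-L}L^{j+1}/(j+1)!$ decreases in $j$ and equals $2e^{-2}$ at $j=1$. So the second entry is at most $\frac83e^{L-2}/L\le K$.

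In case (b), $V_1=e^{-H_1}+Lc(H_1)$ is affine and increasing in $L$. By Lemma 3(5) it is at most $1$ at $L=3/4$ and at most $6/5$ at $L=1$, so $V_1\le K$. For $j\ge2$ the second entry in (2) is at most $2/3$. ∎

The same measure $\omega_R$ appears in both inequalities of the lemma. This is what lets us bound the errors in the two states together.

## 4 The Gap of Kelly Markets

Fix a trader $i$, and let $R=N\setminus\{i\}$ and $L=\sum_{j\in R}\ell_j$. Exchanging the states if necessary, assume that her strong opinion is positive. Put
$$u=\omega_R(S_R\le-a),\qquad u'=\omega_R(S_R\ge d).$$
The two events are disjoint. Together with Markov's inequality and Lemma 3(1), this gives
$$u+u'\le e^{-L},\qquad u\le e^{-a},\qquad u'\le e^{-d}.\tag{3}$$
We call the trader *dominant* if $a>5/6$, $d>7/10$ and $L<1$. Such a trader is always confident, and the others together know little.

### 4.1 A trader who is not dominant accounts for at most her share

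Let $T_i=\sum_{O\ni i}T(O)/|O|$. By Lemma 2, $2\Delta\le\sum_iT_i$.

**Lemma 5.** *If trader $i$ is not dominant, then $T_i\le 2e^{-2}\,\ell_i/\sum_{j\in N}\ell_j$.*

*Proof.* We must show $T_i(1+L/\ell)\le2e^{-2}$. With weights $w_j=1/(j+1)$, Lemma 4(a) gives
$$T_i=fW^A_R(a)+f'W^B_R(-d)\le K(fu+f'u').$$
By Lemma 3(2) and 3(3),
$$f\,(1+L/\ell)\le\tfrac2e\,\gamma\,\big(r+(1-r)L\big).\tag{4}$$
If $L\ge1$, then $T_i\le Kfe^{-L}=f/(eL)$, and the right side of (4) is at most $2L/e$. The claim follows.

Now let $L<1$, so that $K=1$. Write $s=1-L$, $s_0=\min\{s,1-a\}$ and $\tau=f'/f\le1$. By (3),
$$fu+f'u'=f\big(\tau(u+u')+(1-\tau)u\big)\le\tfrac fe\big(\tau e^s+(1-\tau)e^{s_0}\big).$$
In view of (4), it suffices to prove
$$\gamma\,\big(1-(1-r)s\big)\big(\tau e^s+(1-\tau)e^{s_0}\big)\le1.\tag{5}$$

*Case $a\le5/6$.* The bound on $\gamma$ in Lemma 3(3) increases in $a$, so $\gamma<0.923$. Also $r\le(1-m(5/6))/2<0.3083$. The left side of (5) is therefore at most
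$$0.923\,\max_s\,(1-0.6917s)e^s=0.923\cdot0.6917\,e^{0.3083/0.6917}<0.923\cdot1.081<1.$$

*Case $a>5/6$ and $d\le7/10$.* Here $\theta<0.457$ and $r\le ad/(a+d)\le7/17$. Since $1+a\ge11/6$, Lemma 3(3) yields
$$\gamma\le\exp\Big(-\big(3-e+\tfrac{11}6(1-\tfrac e3)\big)(1-a)\Big)\le e^{-0.45(1-a)}\le e^{-rs_0}.$$
Next, $\tau+r\le0.49/a^2+0.457(1-m(a))$. This bound is convex in $a$ and is below $0.99$ at both $a=5/6$ and $a=1$. Hence $\tau\le1-r$.

With $t=s-s_0$, the left side of (5) is at most
$$\Big[\gamma\,\big(1-(1-r)s_0\big)e^{s_0}\Big]\cdot\Big[\big(1-(1-r)t\big)\big(1+\tau(e^t-1)\big)\Big].$$
The first bracket is at most $\gamma e^{rs_0}\le1$. For the second, note that $1/j!\le2^{1-j}\le(1-r)^{j-1}$ for $j\ge1$. Therefore
$$1+\tau(e^t-1)\le\sum_{j\ge0}(1-r)^jt^j=\frac1{1-(1-r)t},$$
and the second bracket is at most $1$ as well. ∎

### 4.2 Markets with a dominant trader

When a dominant trader exists, we charge her in full for every set of witnesses that contains her.

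**Lemma 6.** *If some trader is dominant, then $\Delta\le e^{-2}$.*

*Proof.* Let $i$ be dominant, with notation as at the start of this section. Put $Z=e^{-L}\in(1/e,1]$.

*Sets containing $i$.* By Lemma 4(b), these contribute at most $K(fu+f'u')$ to Lemma 2, where $K=\max\{1,\frac{2+4L}5\}$.

*Sets not containing $i$.* Split each $T(O)$ equally among the members of $O$. A trader $j\in R$ whose strong opinion is positive receives
$$\int\Big(f_j\,W^A_{R\setminus\{j\}}(x_i+a_j)+f_j'\,W^B_{R\setminus\{j\}}(x_i-d_j)\Big)\,d\zeta_i(x_i),$$
with the weights of Lemma 4(a). That lemma applies with constant $1$, and its two events are disjoint. So $j$ receives at most $zf_je^{\ell_j-L}$. The same holds by symmetry if her strong opinion is negative. By Lemma 3(3), and because $e^t/(1+t)$ increases for $t\ge0$,
$$\sum_{j\in R}f_je^{\ell_j-L}\le\frac2e\sum_{j\in R}\ell_j\frac{e^{\ell_j-L}}{1+\ell_j}\le\frac2e\cdot\frac L{1+L}\le\frac3{2e}-\frac Z2.$$
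The last step is an equality at $L=1$. It follows for $L\le1$ by comparing derivatives, since $(1+L)^2e^{1-L}\le4$. Altogether,
$$2\Delta\le K(fu+f'u')+z\Big(\frac3{2e}-\frac Z2\Big).\tag{6}$$

*Two estimates for the dominant trader.* We claim that
$$\tfrac65f+z\le\tfrac2e,\qquad\qquad fe^{-a}+f'e^{-d}+\tfrac z{2e}\le2e^{-2}.\tag{7}$$

For the first, write $\frac65f+z=\theta\big(\frac65g(a)+m(a)\big)+(1-\theta)m(d)$. The derivative of $\frac65g+m$ is $a(e^a-6e^{-a})/5$, so its maximum on $[5/6,1]$ is at an endpoint. Both endpoint values are below $0.883$. Since $\theta/(1-\theta)=d/a\le6d/5$ and $\frac65(0.883-\frac2e)<0.177$, it suffices that $m(d)+0.177d\le2/e$. This function decreases on $[0.7,1]$, and its value at $0.7$ is below $0.729<2/e$.

The second expression in (7) is an average of $g(t)e^{-t}+m(t)/(2e)$ over $t\in\{a,d\}\subset[0.7,1]$. This function is at most $(1+t)e^{-2t}-(1-t)/2$. The latter is convex, equals $2e^{-2}$ at $t=1$, and is below $0.27<2e^{-2}$ at $t=0.7$.

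*Conclusion for $L\ge3/4$.* From (3) and $LZ\le1/e$ we get $K(fu+f'u')\le f\big(\frac25Z+\frac4{5e}\big)$. So (6) gives
$$2\Delta\le\frac1e\Big(\frac65f+z\Big)+\Big(Z-\frac1e\Big)\Big(\frac25f-\frac z2\Big).$$
If $z\ge\frac45f$, this is at most $2e^{-2}$ by (7). Otherwise, since the expression increases in $z$, it is at most its value at $z=\frac45f$. That value is $2f/e\le2e^{-2}$.

*Conclusion for $L\le3/4$.* Now $K=1$. If $f\le z/2$, then (6) gives $2\Delta\le(f-\frac z2)Z+\frac{3z}{2e}\le(f+z)/e$. If $f>z/2$, we use $Z\ge u+u'$ in (6) to get
$$2\Delta\le\Big(f-\frac z2\Big)u+\Big(f'-\frac z2\Big)u'+\frac{3z}{2e}.$$
When $f'\le z/2$, the bound $u\le e^{-5/6}\le\frac6{5e}$ shows that this is at most $(\frac65f+z)/e$. When $f'>z/2$, (3) and $e^{-a},e^{-d}\ge1/e$ show that it is at most $fe^{-a}+f'e^{-d}+\frac z{2e}$. In all three cases (7) completes the proof. ∎

### 4.3 The worst-case gap is $e^{-2}$

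We now construct the matching example.

**Proposition 1.** *Let $n\ge3$ and $2/n<\pi<1$. Suppose that each trader receives an alarm with probability $\pi$ in state $A$, and never in state $B$. Under any tie-breaking rule, the Kelly market is less accurate than the optimal rule by at least $\frac12n\pi(1-\pi)^{n-1}$.*

*Proof.* A trader's opinion is $1$ after an alarm and $-\pi/(2-\pi)$ otherwise. If exactly one alarm occurs, the state is certainly $A$. Yet $S=1-(n-1)\pi/(2-\pi)$ is negative because $n\pi>2$, so the market selects $B$. This event has probability $\frac12n\pi(1-\pi)^{n-1}$. ∎

**Theorem 1.** *Consider two equally likely states and Kelly traders with equal endowments and conditionally independent signals. For every number of traders and every signal profile,*
$$\Delta\le e^{-2}.$$
*For each $n\ge3$, the supremum of $\Delta$ over profiles of $n$ identically distributed binary signals is at least $(1-2/n)^{n-1}$. The constant $e^{-2}$ is therefore best possible.*

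*Proof.* By Lemma 1 we may assume two-point opinions. If some trader is dominant, apply Lemma 6. Otherwise, summing Lemma 5 over all traders gives $2\Delta\le2e^{-2}$. For the lower bound, let $\pi\downarrow2/n$ in Proposition 1. ∎

Intuitively, the worst case arises because a trader who knows the truth can stake no more than her endowment. The others each read a little into the absence of an alarm, and together they just outweigh her.

## 5 What Taxation Can Gain

### 5.1 Decisions in taxed markets

In this section signals take finitely many values and all beliefs lie in $(0,1)$. Under the tax of [1] with parameter $k>0$, a trader with belief $b$ who stakes $s$ on $A$ at price $p$ has expected utility
$$b\ln\Big(1+\frac{1-p}{p}\cdot\frac{1-e^{-ks}}k\Big)+(1-b)\ln(1-s).$$
Stakes on $B$ are treated symmetrically. Here the tax applies to net winnings, as in the first-order condition used to prove [1, Lemma 6].

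The utility is strictly concave in $s$. The optimal stake on $A$ is positive exactly when $b>p$, and it then solves
$$\frac b{1-b}=\frac1{1-s}\Big(\frac p{1-p}e^{ks}+\frac{e^{ks}-1}k\Big).$$
The right side increases in both $s$ and $p$. So the excess demand for $A$-securities is continuous and strictly decreasing in $p$, and it changes sign. The unique clearing price thus exceeds $1/2$ exactly when, at $p=1/2$, more is staked on $A$ than on $B$. At that price, a trader's stake satisfies
$$\Big|\ln\frac b{1-b}\Big|=ks+\ln\Big(1+\frac{1-e^{-ks}}k\Big)-\ln(1-s).\tag{8}$$

### 5.2 The largest gain, and a possible loss

**Theorem 2.** *In the setting of Theorem 1, consider all $k>0$ and all profiles of finite signals with beliefs in $(0,1)$. The supremum of the accuracy of the taxed market minus that of the Kelly market is $e^{-2}$.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, modify Proposition 1 by allowing alarms in state $B$ with probability $\varepsilon>0$. For small $\varepsilon$, a single alarm still gives $S<0$, and the loss on this event tends to $\frac12n\pi(1-\pi)^{n-1}$ as $\varepsilon\to0$.

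Fix such a profile and let $k\to\infty$. As in [1], Equation (8) gives $s\to0$ and $ks\to|\ln\frac b{1-b}|$. There are finitely many signal realizations. So for large $k$ the taxed market agrees with the optimal rule whenever $P\ne Q$, and it has optimal accuracy. ∎

The tax level in this proof depends on the profile. No single level is an improvement on all profiles. Let $\Phi$ be the standard normal distribution function.

**Proposition 2.** *Fix $k>0$ and put $\kappa=k/(k+2)^2$. There is a sequence of profiles of identically distributed binary signals along which the accuracies of the Kelly market and of the optimal rule both tend to $\Phi(1)$, while that of the taxed market tends to*
$$\tfrac12\big(\Phi(1+\kappa)+\Phi(1-\kappa)\big)<\Phi(1).$$

*Proof.* The right side of (8) is $(k+2)s-ks^2/2+O(s^3)$. Inverting, the signed stake multiplied by $(k+2)/2$ is $x+\kappa x|x|+O(|x|^3)$. So each of the three rules decides by the sign of a sum of scores $x_i+\lambda x_i|x_i|+O(|x_i|^3)$. Here $\lambda=\kappa$ for the taxed market, and $\lambda=0$ for the other two.

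Take $n=\lfloor a^{-3}\rfloor$ traders with opinions in $\{a,-a^2\}$, and let $a\to0$. Under $\mu_i$ we have $\mathbb Ex^2=a^3$, $\mathbb E\,x|x|=a^3+O(a^4)$ and $\mathbb E|x|^3=O(a^4)$. The total score therefore has mean tending to $\lambda+1$ in state $A$ and to $\lambda-1$ in state $B$, and variance tending to $1$ in both. The summands are $O(a)$, so the Lindeberg central limit theorem gives the stated limits. The inequality holds because $0<\kappa<1$ and $\Phi$ is strictly concave on $(0,\infty)$. ∎

## 6 Numerical examples

Take Proposition 1 with $n=3$ and $\pi=0.7$. A trader's belief is $1$ after an alarm and $3/13$ otherwise.

* With no alarm, both rules select $B$. In state $A$ this has probability $0.027$.
* With one alarm, the price is $19/39$, so the market selects $B$ although $A$ is certain. In state $A$ this has probability $0.189$.
* With two or three alarms, both rules select $A$.

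The optimal rule has accuracy $0.9865$ and the market has accuracy $0.892$. The gap of $0.0945$ already exceeds $1/16$.

Small markets come close to the worst case, since the lower bound of Theorem 1 is $e^{-2}-O(n^{-2})$:

| $n$ | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $(1-2/n)^{n-1}$ | 0.1111 | 0.1250 | 0.1296 | 0.1342 | 0.1353 |

For $n\le2$ the gap is zero, because $P-Q=2S$.

## 7 Discussion and Outlook

Theorem 1 gives a guarantee for the untaxed Kelly market that requires no knowledge of the number of traders or of the kind of evidence they hold. Its proof uses the market only through the formula for its price. It therefore also gives the exact worst-case excess error of the sum rule over the product rule [8], for two equally likely classes and conditionally independent, calibrated classifiers.

The analysis has three main limitations. First, it assumes two states, a uniform prior and conditional independence. Second, it needs equal endowments. With unequal ones the price is a wealth-weighted mean [4], so a sufficiently rich and barely informed trader can overrule an infallible one, and the gap approaches $1/2$. Third, traders neither learn from the price nor try to influence it.

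Two sharper questions remain within the model. We do not know whether $(1-2/n)^{n-1}$ is the exact worst case for each $n\ge3$. We also do not know the exact worst case when beliefs are confined to a given interval around $1/2$, which would exclude the nearly conclusive evidence that our lower bound uses.

## A Auxiliary result: proof of Lemma 3

By symmetry, let the opinions be $a$ and $-d$. Then $\omega=(1-x)e^x\mu_i$.

**(1)** Let $G(t)=g(t)/t$. Then $f=\frac{ad}hG(a)$ and $f'=\frac{ad}hG(d)$. As $G(t)/t^2$ increases, $f'\le(d/a)^2f$.

Next, $\int e^{-x}d\omega=\int(1-x)\,d\mu_i=1$. Since $\int e^x\,d(\zeta+\varphi^A)=1$, we also have $\int e^xd\omega=1-fe^a+f'e^{-d}\le1$.

**(2)** From $m(a)\ge1-a$ we get $r\le\theta a$. The function $M(t)=(1+t)e^{-t}$ is concave and decreasing on $[0,1]$, with $M(0)=1$. The weights $\theta m(a)$ and $1-\theta$ sum to $1-r$, and $(1-\theta)d=\theta a\ge r$. Hence
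$$e^{-\ell}=\theta m(a)M(0)+(1-\theta)M(d)\le(1-r)\,M\Big(\frac r{1-r}\Big)=e^{-r/(1-r)}.$$
As $r>0$, this also shows that $\ell>0$.

**(3)** By definition, $\gamma=\frac e2\,g(a)/(1-m(a))$. The series of $g$ and the value $g(1)=2/e$ give
$$\tfrac e2\,g(a)\le\tfrac e3a^3+\big(1-\tfrac e3\big)a^5.$$
Also $1-m(a)=\sum_{j\ge2}\frac{j-1}{j!}a^j$. These coefficients form a probability distribution on $j$ with mean $e$, so $1-m(a)\ge a^e$ by Jensen's inequality. This proves the bound on $\gamma$. The two bounds on $f$ then follow from part (2).

**(4)** Put $s=a-d$ and $v=ad$. Note that $1-s-v=(1-a)(1+d)\ge0$.

The series $G'(t)=\frac43t+\frac4{15}t^3+\cdots$ has nonnegative coefficients, and $G'(1)=e-3/e<\frac43+\frac27$. Thus $G'(t)\le\frac43t+\frac27t^3$ on $[0,1]$. Integrating from $d$ to $a$ gives
$$f-f'\le v\,(a-d)\Big(\frac23+\frac{s^2+2v}{14}\Big).$$
Moreover,
$$a-d\le a(1-d)=(1-\theta)m(d)\cdot he^{-h/2}\cdot e^{s/2}.$$
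Since $a\ge d$, all moments of $\mu_i$ are nonnegative. The second, third and fourth are $v$, $vs$ and $v(s^2+v)$. Therefore
$$\ell\ge1-e^{-\ell}=\sum_{j\ge2}\frac{j-1}{j!}\int x^jd\mu_i\ge v\Big(\frac12+\frac s3+\frac{s^2+v}8\Big).$$
It now suffices to show that
$$e^{s/2}\Big(\frac23+\frac{s^2}{14}+\frac v7\Big)\le\frac23+\frac{4s}9+\frac{s^2+v}6.$$
On $[0,1]$ we have $e^{s/2}\le1+s/2+0.15s^2\le1+0.65s$. So the left side is at most $\frac23+\frac s3+0.218s^2+\frac v7+0.093sv$. The right side exceeds this by at least $s(\frac19-0.052s-0.093v)$, which is nonnegative because $s+v\le1$.

**(5)** The maximum of $c$ is $c(2)=8/(3e)<1$. The second claim follows from $1-e^{-h}=2e^{-h/2}\sinh(h/2)\ge he^{-h/2}$.

With $y=h/2$, the third claim reads $\frac15\cosh y+\frac{11}5\sinh y-\frac83y\ge0$. By the Taylor series and $y^3\ge y^2-y/4$, the left side is at least
$$\tfrac15-\tfrac7{15}y+\tfrac1{10}y^2+\tfrac{11}{30}y^3\ \ge\ \tfrac15-\tfrac{67}{120}y+\tfrac7{15}y^2.$$
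This quadratic has negative discriminant, so it is positive. ∎
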